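# AN ELEMENTARY PROOF OF WARD'S CHAIN RULE FOR THE PROTOTANGENT CONE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In 1987 Ward stated a Banach space chain rule for $f_1+f_2\circ F$ for two convex subcones of the contingent cone: the prototangent cone $P$ and the recession cone $k^\infty$ of the Ursescu cone. It assumes that $F$ is strictly differentiable, that $f_1$ and $f_2$ are Lipschitz-like, that a qualification condition on Clarke tangent cones holds, and that the contingent derivatives of $f_1$ and $f_2\circ F$ are proper. We give a short, self-contained proof of the rule for $P$, and of the cases of equality for both cones. No variational principle is used, and no inversion theorem or convex sum rule is quoted. The general rule for $k^\infty$ is false as originally printed. We give a counterexample and prove that rule under one further hypothesis on Ursescu derivatives.

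**1. Introduction.** A tangent cone, applied to epigraphs, produces a directional derivative and a set of subgradients. The calculus of these objects is well developed for the Clarke tangent cone [**12**, **15**]. Ward [**13**] set out to extend it to two larger convex cones studied by Penot [**11**] and Frankowska [**7**]. Our subject is his principal chain rule for these cones [**13**, Theorem 5.1]. We first recall the terms in which it is stated. All spaces are real Banach spaces.

DEFINITION 1.1. Let $C\subset E$ and $c\in C$. For $y\in E$ and sequences $c_n\to c$ in $C$ and $t_n\to0^+$, consider the condition

$$d(c_n+t_ny,\,C)=o(t_n). \tag{1.1}$$

(a) $y$ is in the *contingent cone* $K_C(c)$ if (1.1) holds with $c_n\equiv c$ for some $\{t_n\}$.

(b) $y$ is in the *Ursescu cone* $k_C(c)$ if (1.1) holds with $c_n\equiv c$ for every $\{t_n\}$.

(c) $y$ is in the *prototangent cone* $P_C(c)$ if (1.1) holds whenever $t_n^{-1}(c_n-c)$ converges.

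(d) $y$ is in the *Clarke cone* $T_C(c)$ if (1.1) holds for all $\{c_n\}$ and $\{t_n\}$.

(e) $y$ is in $k^\infty_C(c)$ if $y+k_C(c)\subset k_C(c)$.

Let $A$ be one of these cones, and let $g\colon E\to\overline{\mathbb R}$ be finite at $x$. Put $A_g(x):=A_{\operatorname{epi}g}(x,g(x))$ and

$$g^A(x;y):=\inf\{r\mid (y,r)\in A_g(x)\},\qquad \partial^Ag(x):=\{\xi\in E'\mid \xi\le g^A(x;\cdot)\}.$$

DEFINITION 1.2. (a) $F\colon E\to E_1$ is *strictly differentiable* at $x_0$ if there is a continuous linear map $\nabla F(x_0)$ such that, for every $y$,

$$t^{-1}[F(x+ty')-F(x)]\to\nabla F(x_0)y\quad\text{as }(x,y',t)\to(x_0,y,0^+).$$

(b) A set $D$ is *closed near* $e\in D$ if it meets some closed ball about $e$ in a closed set. It is *epi-Lipschitz-like* at $e$ [**4**] if in addition there are $\delta,\lambda>0$ and a convex set $\Omega$ such that

$$(D\cap N_\delta(e))+t\Omega\subset D\quad\text{for }0<t<\lambda$$

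and $\Omega^0:=\{\xi\mid\xi\le0\text{ on }\Omega\}$ is weak-star locally compact. A function $g$, finite at $x$, is *Lipschitz-like* at $x$ if $\operatorname{epi}g$ is epi-Lipschitz-like at $(x,g(x))$.

The convention that defines polars by $\xi\le1$ is also covered, because $\Omega^0$ is a weak-star closed subset of that polar.

Let $F\colon E\to E_1$, $f_1\colon E\to\overline{\mathbb R}$, $f_2\colon E_1\to\overline{\mathbb R}$, and $f:=f_1+f_2\circ F$. We will use four hypotheses.

(H1) $F$ is continuous near $x_0$ and strictly differentiable at $x_0$, with $L:=\nabla F(x_0)$.

(H2) $f_1(x_0)$ is finite, $\operatorname{epi}f_1$ is closed near $(x_0,f_1(x_0))$, and $f_2$ is finite and Lipschitz-like at $F(x_0)$.

(H3) $L\operatorname{dom}f_1^T(x_0;\cdot)-\operatorname{dom}f_2^T(F(x_0);\cdot)=E_1$.

(H4) $f_1^K(x_0;\cdot)$ and $(f_2\circ F)^K(x_0;\cdot)$ are proper.

Ward assumes a little more: $f_1$ is also Lipschitz-like, and $F$ is strictly differentiable, hence continuous, throughout a neighborhood of $x_0$. His theorem asserts, for $A=P$ and $A=k^\infty$, that

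$$f^A(x_0;y)\le f_1^A(x_0;y)+f_2^A(F(x_0);Ly)\quad\text{for all }y\in E, \tag{1.2}$$

$$\partial^Af(x_0)\subset\partial^Af_1(x_0)+L^*\partial^Af_2(F(x_0)), \tag{1.3}$$

and it gives conditions for equality. One part of this assertion has to be amended.

PROPOSITION 1.3. *Under the hypotheses of* [**13**, Theorem 5.1], *both* (1.2) *and* (1.3) *can fail for $A=k^\infty$.*

PROOF. Let $E=E_1=\mathbb R$, let $F$ be the identity, and let $x_0=0$. Set $f_i(0):=0$ and, for $x\neq0$,

$$f_1(x):=-|x|\sin^2(\log|x|),\qquad f_2(x):=-|x|\cos^2(\log|x|).$$

Both functions are Lipschitzian, so all the hypotheses hold, with $\Omega=\{0\}$.

Since $f_i\le0$, the cone $k_{f_i}(0)$ contains the half-plane $\{(y,r)\mid r\ge0\}$. For each $y$ there are $t_n\to0^+$ with $f_i(t_ny)=0$, and then $t_n^{-1}f_i(t_ny_n)\to0$ whenever $y_n\to y$. Thus $k_{f_i}(0)$ equals that half-plane. It follows that $f_i^{k^\infty}(0;\cdot)\equiv0$ and $\partial^{k^\infty}f_i(0)=\{0\}$.

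However, $f(x)=-|x|$. Hence $f^{k^\infty}(0;y)=\sup_u(|u|-|u+y|)=|y|$ and $\partial^{k^\infty}f(0)=[-1,1]$. □

Ward published a corrigendum [**14**]. We have not seen its text, and we claim no priority for noticing this failure or for repairing it. Theorem 4.3 below proves every other assertion of [**13**, Theorem 5.1] under (H1)–(H4), including the cases of equality for $k^\infty$. It also proves (1.2) and (1.3) for $k^\infty$ under an added hypothesis.

The proof in [**13**] passes through product, kernel and image rules for each cone, and it imports two results. One is an inversion theorem of Borwein and Strojwas [**5**], obtainable from Ekeland's principle. The other is a sum rule for sublinear functions [**10**]. For the Clarke cone there are later proofs of related rules. Jourani and Thibault [**9**] use the calculus of approximate subdifferentials. The work closest to ours is that of Bivas, Krastanov and Ribarska, who treat the intersection of two sets, only one of which need be epi-Lipschitz-like [**2**, §5; **3**, Corollary 3.18]. They decrease the gap between the sets by small steps and close it by transfinite induction (see also [**1**]). Their dual formula then comes from the Banach–Dieudonné theorem.

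Our proof draws both halves of the chain rule from a single inclusion $B\subset W+\Sigma$. Here $B$ is the unit ball, $W$ is a cone of directions along which one stays in $\operatorname{epi}f_2$, and $\Sigma$ is a polytope. The inclusion is used in two ways.

(i) It lets us halve a residual in one step, using one pair of Clarke tangents. The inversion theorem then follows from a geometric series, as in the classical argument of Graves [**8**].

(ii) It shows that every linear functional which is nonpositive on $W$ is continuous. The algebraic Hahn–Banach theorem then gives the subgradient formula.

The only general theorems needed are the Hahn–Banach theorem and the norm boundedness of weak-star compact sets.

We obtain the inclusion in §2 and the inversion theorem in §3. The chain rule is proved in §4. In §5 we note what the same arguments give for other cones, including Ward's axiomatic version of the rule.

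We write $N_\delta(e)$ for an open ball and $B$ for the closed unit ball, and we give products the sum norm. The set where $g<+\infty$ is $\operatorname{dom}g$. A function is *proper* if its domain is nonempty and it omits the value $-\infty$. As in [**13**], $\infty-\infty=\infty$. Thus, for real $r$ and extended reals $\mu,\nu$, we have $\mu+\nu\le r$ exactly when $r=a+b$ with real $a\ge\mu$ and $b\ge\nu$.

**2. Tangent cones and epi-Lipschitz-like sets.** The cones $T$, $P$ and $k^\infty$ are convex, and

$$T\subset P\subset k^\infty\subset k\subset K. \tag{2.1}$$

Indeed, let $y,y'\in P_C(c)$, and let $c_n,t_n$ be as in Definition 1.1(c). There are points $c_n+t_ny+o(t_n)$ in $C$, and (c) applies to them in turn. This gives $y+y'\in P_C(c)$, and the same argument works for $T$. If $u\in k_C(c)$, applying (c) to points $c+t_nu+o(t_n)$ of $C$ gives $u+y\in k_C(c)$, so $P\subset k^\infty$. The remaining assertions are immediate.

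Two more facts follow directly from the definitions and the closedness of $k$:

$$k_g(x)=\operatorname{epi}g^k(x;\cdot),\qquad g^K(x;u)=\liminf_{(u',t)\to(u,0^+)}t^{-1}[g(x+tu')-g(x)]. \tag{2.2}$$

The following lemma is a form of Borwein's result that epi-Lipschitz-like sets are compactly epi-Lipschitzian [**4**].

LEMMA 2.1. *Let $D$ be epi-Lipschitz-like at $0$. There are a closed convex cone $W$ and a set $\Sigma$, the convex hull of finitely many points, such that*

(a) *$e+w\in D$ for all sufficiently small $e\in D$ and $w\in W$, and in particular $W\subset T_D(0)$;*

(b) *$B\subset W+\Sigma$.*

PROOF. Let $W$ be the closure of $\{0\}\cup\{s\omega\mid s>0,\ \omega\in\Omega\}$. Shrink $\delta$ so that $D\cap\delta B$ is closed. Suppose that $e\in D$ and $w=s\omega$ have norms less than $\delta/2$. For $m>s/\lambda$, induction on $j$ shows that $e+(j/m)w\in D$ for $0\le j\le m$. So $e+w\in D$, and (a) follows by taking limits in $w$.

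Since $\Omega^0$ is locally compact at the origin, there is a finite set $\Phi\ni0$ such that

$$V:=\{\xi\in\Omega^0\mid\xi\le1\text{ on }\Phi\}$$

lies in a weak-star compact set. Hence $V$ is norm bounded. After dilating $\Phi$, we may assume that $\|\xi\|\le1$ on $V$.

Let $\Sigma:=\operatorname{conv}\Phi$. The set $W+\Sigma$ is closed and convex and contains $0$. If $e\notin W+\Sigma$, some continuous linear $\xi$ satisfies $\xi\le1$ on $W+\Sigma$ and $\xi(e)>1$. As $W$ is a cone, $\xi\in V$. Therefore $\|e\|>1$. □

**3. An inversion theorem and the transfer of tangents.** From now on we assume (H1)–(H3). By translation, we take $x_0=0$, $F(0)=0$ and $f_1(0)=f_2(0)=0$, and we omit base points from the notation. Fix $W$ and $\Sigma$ as in Lemma 2.1 for $D=\operatorname{epi}f_2$.

Following [**13**], let $S:=\operatorname{epi}f_1\times\operatorname{epi}f_2$. For $p=(x,a,z,b)\in E\times\mathbb R\times E_1\times\mathbb R$, put

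$$G(p):=F(x)-z,\qquad G'p:=Lx-z,\qquad Mp:=(x,a+b).$$

The set $Z:=S\cap G^{-1}(0)$ satisfies $M(Z)=\operatorname{epi}f$. By (H1), if $p_n\to0$ and $t_n\to0^+$, then

$$G(p_n+t_nh+o(t_n))=G(p_n)+t_nG'h+o(t_n). \tag{3.1}$$

THEOREM 3.1. *Under* (H1)–(H3), *there is $\gamma>0$ such that $d(p,Z)\le2\gamma\|G(p)\|$ for all $p\in S$ near $0$.*

PROOF. We claim that, for some $\gamma$, every $p\in S$ with $\|p\|\le1/\gamma$ has a *successor*, that is, a point $p^+\in S$ with

$$\|p^+-p\|\le\gamma\|G(p)\|,\qquad\|G(p^+)\|\le\tfrac12\|G(p)\|.$$

Suppose not, and let $p_n$ be a counterexample for $\gamma=n$. Then $p_n\to0$ and $t_n:=\|G(p_n)\|\to0$. Also $t_n>0$, since a point of $Z$ is its own successor. By Lemma 2.1(b),

$$(t_n^{-1}G(p_n),0)=(w_n,\rho_n)+(\sigma_n,-\rho_n),\qquad(w_n,\rho_n)\in W,\quad(\sigma_n,-\rho_n)\in\Sigma.$$

Both summands are bounded. We pass to a subsequence along which $\sigma_n\to\sigma$. By Lemma 2.1(a), for large $n$,

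$$q_n:=p_n+t_n(0,0,w_n,\rho_n)\in S,\qquad G(q_n)=t_n\sigma_n.$$

By (H3), there is $h\in T_{f_1}\times T_{f_2}$ with $G'h=-\sigma$. Since $q_n\to0$, the definition of $T$ gives points $q_n'=q_n+t_nh+o(t_n)$ in $S$. Now $\|q_n'-p_n\|=O(t_n)$, and (3.1) gives $G(q_n')=o(t_n)$. So $q_n'$ is a successor of $p_n$ for $\gamma=n$ when $n$ is large. This contradiction proves the claim.

Increase $\gamma$ so that $S\cap\gamma^{-1}B$ is closed and $G$ is continuous on it. Every $p\in S$ near $0$ satisfies $\|p\|+2\gamma\|G(p)\|\le1/\gamma$. Start at such a $p$ and take successors repeatedly. The steps have lengths at most $2^{-j}\gamma\|G(p)\|$, $j=0,1,\dots$, so the process stays in $S\cap\gamma^{-1}B$. It converges to a point of $Z$ within $2\gamma\|G(p)\|$ of $p$. □

The passage from an estimate of this kind to tangent directions is standard; see [**13**, Theorem 3.5] or [**6**].

COROLLARY 3.2. *Assume* (H1)–(H3). *Let $p_n\to0$ in $Z$, $t_n\to0^+$, and $h=(y,\alpha,Ly,\beta)$. If $d(p_n+t_nh,S)=o(t_n)$, then*

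$$d\big(Mp_n+t_n(y,\alpha+\beta),\ \operatorname{epi}f\big)=o(t_n).$$

PROOF. Choose $q_n=p_n+t_nh+o(t_n)$ in $S$. Since $G(p_n)=0$ and $G'h=0$, (3.1) gives $G(q_n)=o(t_n)$. By Theorem 3.1, $d(q_n,Z)=o(t_n)$. Now apply $M$. □

**4. The chain rule for $P$ and $k^\infty$.** The first lemma turns rules for tangents into rules for subgradients. Its proof is the familiar value function argument of convex duality, with continuity supplied by Lemma 2.1.

LEMMA 4.1. *Assume* (H1)–(H3), *and let $C_1\supset T_{f_1}$ and $C_2\supset T_{f_2}$ be convex cones. Suppose that $\xi\in E'$ satisfies $\xi(y)\le\alpha+\beta$ whenever $(y,\alpha)\in C_1$ and $(Ly,\beta)\in C_2$. Then there is $\eta\in E_1'$ such that*

$$(\xi-L^*\eta)(y)\le\alpha\ \text{ for }(y,\alpha)\in C_1,\qquad\eta(v)\le\beta\ \text{ for }(v,\beta)\in C_2.$$

PROOF. For $v\in E_1$, let

$$\varphi(v):=\inf\{\alpha+\beta-\xi(y)\mid(y,\alpha)\in C_1,\ (Ly+v,\beta)\in C_2\}.$$

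The set on the right is nonempty by (H3). Adding one of its members to a member of the set for $-v$ gives a member of the set for $0$, which is nonnegative. Hence $\varphi$ is finite and $\varphi(0)=0$. It is sublinear because the $C_i$ are convex cones.

Choose a linear functional $\eta\le\varphi$. Taking $(y,\alpha)=(0,0)$ gives $\eta(v)\le\beta$ on $C_2$. Taking $v=-Ly$ and $\beta=0$ gives $\xi(y)-\eta(Ly)\le\alpha$ on $C_1$.

The linear functional $(v,\beta)\mapsto\eta(v)-\beta$ is nonpositive on $W\subset C_2$. It is bounded on $\Sigma$, the convex hull of a finite set. So it is bounded above on $B\subset W+\Sigma$, and $\eta$ is continuous. □

Hypothesis (H4) enters only through the next lemma. The boundedness argument in its proof is Ward's.

LEMMA 4.2. *Assume* (H1)–(H4).

(a) *If $p_n\in Z$, $t_n\to0^+$, and $t_n^{-1}Mp_n$ converges, then $t_n^{-1}p_n$ has a convergent subsequence.*

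(b) *$f^k\ge f_1^k+f_2^K\circ L$ and $f^k\ge f_1^K+f_2^k\circ L$.*

PROOF. Write $p_n=(x_n,a_n,F(x_n),b_n)$, and let $t_n^{-1}(x_n,a_n+b_n)\to(u,s)$. Then $t_n^{-1}F(x_n)\to Lu$. By (2.2) and (H4),

$$\liminf\frac{a_n}{t_n}\ge\kappa_1:=f_1^K(u)>-\infty,\qquad\liminf\frac{b_n}{t_n}\ge\kappa_2:=(f_2\circ F)^K(u)>-\infty. \tag{4.1}$$

The sum of the two quotients converges, so both are bounded. This proves (a). It also shows that the $\kappa_i$ are finite and that

$$\limsup a_n/t_n\le s-\kappa_2,\qquad\limsup b_n/t_n\le s-\kappa_1.$$

If $(u,s)\in k_f$, such points $p_n$ exist for every sequence $t_n\to0^+$. Therefore $(u,s-\kappa_2)\in k_{f_1}$ and $(Lu,s-\kappa_1)\in k_{f_2}$. In other words, $s\ge f_1^k(u)+\kappa_2$ and $s\ge\kappa_1+f_2^k(Lu)$. Since $\kappa_2\ge f_2^K(Lu)$ by (2.2) and (H1), taking the infimum over $s$ gives (b). □

THEOREM 4.3 (CF. [**13**, THEOREM 5.1]). *Assume* (H1)–(H4), *and let $f=f_1+f_2\circ F$.*

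(a) *Formulae* (1.2) *and* (1.3) *hold for $A=P$.*

(b) *They hold for $A=k^\infty$ provided that*

$$f^k\ge f_1^k+f_2^k\circ L. \tag{4.2}$$

*This condition is met if $f_1^k=f_1^K$ or $f_2^k\circ L=f_2^K\circ L$.*

(c) *For $A=P$ or $A=k^\infty$, both formulae hold with equality if*

$$f_1^A=f_1^k\ \text{ and }\ f_2^A\circ L=f_2^K\circ L,\qquad\text{or}\qquad f_1^A=f_1^K\ \text{ and }\ f_2^A\circ L=f_2^k\circ L.$$

PROOF. For (a) and (b) it is enough to show that

$$(y,\alpha)\in A_{f_1},\quad(Ly,\beta)\in A_{f_2}\quad\Longrightarrow\quad(y,\alpha+\beta)\in A_f. \tag{4.3}$$

Indeed, (1.2) then follows by taking infima over $\alpha$ and $\beta$. Moreover, every $\xi\in\partial^Af$ satisfies the hypothesis of Lemma 4.1 with $C_i=A_{f_i}$, and the decomposition $\xi=(\xi-L^*\eta)+L^*\eta$ gives (1.3).

(a) Suppose that $c_n\in\operatorname{epi}f$, $t_n\to0^+$, and $t_n^{-1}c_n$ converges. Write $c_n=Mp_n$ with $p_n\in Z$. By Lemma 4.2(a), $t_n^{-1}p_n$ converges along a subsequence. Along that subsequence, the definition of $P$ in each factor of $S$ gives

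$$d\big(p_n+t_n(y,\alpha,Ly,\beta),\,S\big)=o(t_n).$$

Corollary 3.2 then gives $d(c_n+t_n(y,\alpha+\beta),\operatorname{epi}f)=o(t_n)$. The argument applies to every subsequence of $\{(c_n,t_n)\}$, so this estimate holds for the whole sequence. Thus $(y,\alpha+\beta)\in P_f$.

(b) Let $(u,s)\in k_f$. By (4.2) and (2.2), $s=s_1+s_2$ with $(u,s_1)\in k_{f_1}$ and $(Lu,s_2)\in k_{f_2}$. By the definition of $k^\infty$,

$$(u+y,\,s_1+\alpha)\in k_{f_1},\qquad(L(u+y),\,s_2+\beta)\in k_{f_2}.$$

Corollary 3.2 with $p_n\equiv0$ gives $(u+y,s+\alpha+\beta)\in k_f$. Thus $(y,\alpha+\beta)\in k_f^\infty$. The sufficient conditions for (4.2) come from Lemma 4.2(b).

(c) Under either condition, (2.1) and Lemma 4.2(b) give

$$f^A\ \ge\ f^k\ \ge\ f_1^A+f_2^A\circ L\ \ge\ f_1^k+f_2^k\circ L.$$

In particular (4.2) holds. So (a) or (b) applies, and (1.2) is an equality. If $\xi_1\in\partial^Af_1$ and $\eta\in\partial^Af_2$, then $\xi_1+L^*\eta\le f_1^A+f_2^A\circ L=f^A$. Hence (1.3) is an equality too. □

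REMARK 4.4. In [**13**] the subsequence argument of part (a) is applied to $k^\infty$ as well. But a subsequential limit of $t_n^{-1}p_n$ is only known to be a contingent vector, and the definition of $k^\infty$ calls for an Ursescu vector. Proposition 1.3 exploits this difference.

**5. Other tangent cones.** The rules for $K$, $k$ and $T$ need neither (H4) nor any new tool.

PROPOSITION 5.1. *Assume* (H1)–(H3). *Then* (1.2) *holds for $A=k$ and $A=T$,* (1.3) *holds for $A=T$, and*

$$f^K\le f_1^K+f_2^k\circ L,\qquad f^K\le f_1^k+f_2^K\circ L.$$

PROOF. For the assertions about $k$ and $K$, take $p_n\equiv0$ in Corollary 3.2.

For $T$, let $c_n\to0$ in $\operatorname{epi}f$, and write $c_n=Mp_n$ with $p_n=(x_n,a_n,F(x_n),b_n)\in Z$. Then $\liminf a_n\ge0$. Otherwise, for small $\varepsilon>0$, we would have $(x_n,-\varepsilon)\in\operatorname{epi}f_1$ infinitely often, and local closedness would give $f_1(0)\le-\varepsilon$. Likewise $\liminf b_n\ge0$. Since $a_n+b_n\to0$, it follows that $p_n\to0$. Corollary 3.2 now gives (4.3) for $A=T$, and Lemma 4.1 gives (1.3). □

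REMARK 5.2. Ward's axiomatic rule [**13**, Theorem 4.2] concerns abstract cones $T\subset A'\subset A\subset K$. His assumptions on these cones supply the inclusions

$$A_{f_1}\times A'_{f_2}\subset A_S,\qquad A_S\cap\ker G'\subset A_Z,\qquad M(A_Z)\subset A_f.$$

In succession they give (4.3), and so (1.2), with $A'$ in place of $A$ for $f_2$. When both cones are convex, Lemma 4.1 gives the corresponding form of (1.3).

His conditions for equality are $f_1^A=f_1^K$ and $f_2^{A'}\circ L=f_2^K\circ L$. Suppose that these two functions omit $-\infty$, as his hypotheses for equality in (1.2) ensure. Then (H4) holds, and (4.1) gives $f^A\ge f^K\ge f_1^K+f_2^K\circ L$, which yields the reverse inequality and inclusion. If either function takes the value $-\infty$, the right side of (1.3) is empty, and that inclusion is again an equality.

**6. Conclusions.** Under (H1)–(H4), the chain rule for $P$ rests on the inclusion $B\subset W+\Sigma$, a geometric series, a convergent subsequence of real numbers, and the Hahn–Banach theorem. The Clarke cone is what the halving step requires, since its directions can be followed from every nearby point and at every small scale. The cone $k^\infty$ obeys the same rule when (4.2) holds, and Proposition 1.3 shows that this condition cannot simply be dropped.
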